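# The optimal adaptive factor in the regret of Gaussian process active learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Formal interpretation of a cyber-physical system requires optimising a robustness function with few simulations. For this task Chen, Sabato and Kong proposed GP-ACB and stated a regret bound that multiplies that of GP-UCB by a factor $\sqrt q\le1$. This paper determines how small such a factor can be. For every Gaussian process on $N$ points with effective dimension at most $d$, and every $p\ge1$, we give an algorithm whose regret after $T$ rounds has $L^p$ norm

$$O\left(\sigma\sqrt{Td}\;\frac{p+\log(N/d)}{\sqrt{p+\log N}}\right),$$

plus a start-up cost. We also prove a matching lower bound. In particular, the worst-case Bayesian regret over Gaussian priors on $N$ points is $\Theta(\sigma\sqrt{NT/\log N})$ for long horizons, which is below the minimax rate $\sigma\sqrt{NT}$. The improvement comes from discarding points that may still be optimal, at a price controlled by log-concavity.

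**Keywords:** Gaussian processes; active learning; Bayesian regret; effective dimension; signal temporal logic

## 1. Introduction

Asking how well a cyber-physical system (CPS) meets a temporal logic requirement leads to a search for its worst initial state. Each step of that search costs a simulation. Chen, Sabato and Kong [1] model the objective as a Gaussian process (GP) and search with GP-ACB, a variant of GP-UCB [2] that shrinks the exploration bonus where the posterior mean is low. Their main result [1, Theorem 2] asserts that, on a finite search space, the cumulative regret satisfies

$$\mathbb P\left\{R_T\le\sqrt{q\,C_1T\beta_T\gamma_T}\ \ \forall T\ge1\right\}\ge1-\delta^{p_0}.\tag{1}$$

Here $\gamma_T$ is the maximum information gain, $\beta_T$ is the exploration parameter, and $C_1=8/\log(1+\sigma^{-2})$. The numbers $q$ and $p_0$ are the largest and smallest shrinkage factors at the queried points. On $N$ points, GP-UCB satisfies (1) with $q=p_0=1$ and $\beta_T=2\log(NT^2\pi^2/(6\delta))$.

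The interest of (1) lies in $q$, but [1] gives no bound that makes $q$ small. We ask what factor any algorithm can guarantee for all kernels at confidence $1-\delta$. Relative to the rate $\sigma\sqrt{Td\log(N/\delta)}$, where $d\le\min\{N,2\gamma_T+1\}$ is the effective dimension, the answer up to constants is

$$q=\left(1-\frac{\log d}{\log(N/\delta)}\right)^2 .$$

*Related work.* For general kernels on $N$ points, the best expected regret bound we know in terms of $N$ and $\gamma_T$ is $O(\sqrt{T\gamma_T\log N})$. It is attained by randomised GP-UCB [3] and by the recent posterior-width UCB [4]. Ignoring the kernel gives $O(\sqrt{NT})$ [5,6]. For objectives of bounded RKHS norm, elimination methods attain $\sqrt{Td}$ up to logarithmic factors [7,8], and Ma and Scarlett [9] prove a lower bound of order $\sqrt{Td}$. These works use variants of the effective dimension; ours is the one studied in [10]. For a fixed smooth kernel on a cube, rates close to $\sqrt T$ are known [4,11,12], with constants that depend on the kernel. Like (1), our bounds are uniform over kernels.

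Several of our tools have precedents. Elimination with regularised designs follows [8], the exchange argument for designs is as in [13], and the splitting of the prediction error is from [14]. Counting badly estimated points, instead of excluding them by a union bound, is the idea of median elimination [15]. Subsampling arms is known to help under independent priors [16]. Our thinning lemma is related to stable committees [17] and to the sparsification of Gaussian suprema [18,19]. The latter seeks approximations of dimension-free size, whereas we need the precise loss from keeping a large subset.

*Contributions.* *First*, we prove a regret bound with an explicit factor $q$, for every kernel and every moment, and a version that holds for all $T$ simultaneously. For long horizons it is smaller in order than both $\sqrt{Td\log N}$ and $\sqrt{NT}$ whenever $d=N^{1-o(1)}$. *Second*, we prove a matching lower bound. This settles the joint dependence on horizon, cardinality, information gain and confidence, outside a start-up regime. *Third*, we show that GP-ACB itself does not satisfy (1), so a change of algorithm is needed.

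Section 2 gives background and Section 3 states the problem. Section 4 presents the algorithm and its bound, and Section 5 solves the problem. Section 6 gives two case studies and Section 7 concludes. Proofs are in the Appendix.

## 2. Preliminaries

Throughout, $C$ and $c$ are positive universal constants whose values may change, and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$.

### 2.1. Signal temporal logic

The robustness degree $r(x,\varphi)$ is the signed margin by which the trajectory from the initial state $x$ satisfies a formula $\varphi$ [1]. We need only one example. For the template $\varphi_\theta=G(f(s)<\theta)$, read "$f$ always stays below $\theta$",

$$r(x,\varphi_\theta)=\theta-g(x),$$

where $g(x)$ is the peak of $f$ along the trajectory. The worst initial state therefore maximises $g$.

### 2.2. Gaussian processes

Let $k$ be a kernel on a set $D$ of $N\ge2$ points, and let $K_X$ be its Gram matrix on a multiset $X$. For noise variance $\sigma^2$,

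$$\gamma_T=\max_{|X|\le T}\tfrac12\log\det(I+\sigma^{-2}K_X).$$

The *effective dimension* $d_T$ is the least positive integer such that

$$\operatorname{tr}\big(K_X(K_X+\sigma^2I)^{-1}\big)\le d_T\quad\text{whenever }|X|\le T.\tag{2}$$

It is nondecreasing in $T$. The rank of $K_X$ and the inequality $u/(1+u)\le\log(1+u)$ give $d_T\le\min\{N,T,2\gamma_T+1\}$. They also give $d_T\le d$ for every positive integer $d\ge2\gamma_T$.

## 3. System definition and problem statement

### 3.1. System definition

**Assumption 1.** The objective $g$ is a centred GP on $D$ with known kernel $k$, and $k(x,x)\le1$. A query at $x_t$ returns $y_t=g(x_t)+\zeta_t$. The $\zeta_t$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of $g$, and $\sigma>0$ is known.

**Remark 1.** This is the model used in the proof of (1). Given any adaptively collected history, $g$ is Gaussian with covariance at most $k$ in the positive semidefinite order.

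### 3.2. Problem statement

The regret of a possibly randomised policy is $R_T=\sum_{t\le T}(\max_Dg-g(x_t))$.

**Problem 1.** For $p\ge1$ and an integer $1\le d\le N$, determine up to universal constants

$$\mathcal R_p(T,N,d)=\sup_{k:\ d_T\le d}\ \inf_{\text{policies}}\|R_T\|_p .$$

**Remark 2.** The case $p=1$ is the expected regret. With $p=\log(1/\delta)\ge1$, Markov's inequality gives $R_T\le e\|R_T\|_p$ with probability at least $1-\delta$.

We write

$$L=p+\log N,\qquad \ell=p+\log(N/d),\qquad q=(\ell/L)^2 .$$

## 4. Gaussian process adaptive confidence thinning algorithm

GP-ACB maximises $\mu_{t-1}+\sqrt{\eta\beta_t}\,\Sigma_{t-1}$. Here $\mu_{t-1}$ and $\Sigma_{t-1}$ are the posterior mean and standard deviation, and $\eta$ is $\mu_{t-1}$ rescaled to have minimum 0 and maximum 1. When $\mu_{t-1}$ is constant we set $\eta=1$.

**Proposition 1.** *Let $N=2$ and let $k$ be the identity. There is $c_\sigma>0$ such that, for any nonnegative sequence $\beta_t$, GP-ACB has $R_T\ge T$ for all $T$ with probability at least $c_\sigma$. Almost surely, every queried point has $\eta=1$. Hence (1) fails for $\delta<c_\sigma$.*

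Our algorithm, GP-ACT, rests on two observations. To keep the maximiser, the noise must be controlled at one point only, provided that we tolerate about $d$ badly estimated points. Also, once most remaining points are $\epsilon$-optimal, all but $O(d)$ of them can be dropped at a loss of order only $\epsilon\ell/L$. Together these reduce the regret by a factor $\rho$ of order $L/\ell$.

If $T<3d$, GP-ACT queries arbitrary points. Otherwise let

$$\rho=\max\left\{1,\left\lfloor\min\left(\frac{L}{12\ell},\frac{T}{3d}\right)\right\rfloor\right\},$$

and let $J\ge0$ be the largest integer with $3\cdot4^Jd\rho\le T$. For $-J\le j\le\rho-1$ put

$$b_j=4^{J+j},\qquad m_j=\left\lceil d\min(1,4^{-j})\right\rceil,\qquad \epsilon_j=8\sigma\sqrt{\frac{(1+|j|)L}{\rho\, b_j}},\qquad\lambda=\frac{\sigma^2}{\rho}.$$

---

**Algorithm 1: GP-ACT**

**Input:** $D,k,\sigma,T,d,p$.

Set $A_{-J}=D$. For $j=-J,\dots,\rho-1$, perform the following steps, stopping after $T$ queries.

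1. **Design.** Choose a multiset $X$ in $A_j$, possibly empty, that maximises
$$\log\det(I+K_X/\lambda)-|X|\log(1+1/b_j).$$
Query its members, obtaining $y_X$.
2. **Estimate.** With $\mu$ the posterior mean at the start of the phase, set
$$\hat g(x)=\mu(x)+w(x)^\top(y_X-\mu_X),\qquad w(x)=(K_X+\lambda I)^{-1}k(X,x).$$
3. **Benchmark.** Let $P$ consist of the $\min(m_j,|A_j|)$ points of $A_j$ with largest $\hat g$. Query each once. Then, for $12b_jm_j$ *index rounds*, query the $x\in P$ that maximises $\bar y_x+\epsilon_jb_j/s_x$. Here $s_x$ and $\bar y_x$ are the number and mean of the observations of $x$ in this step. Let $\bar y$ be the mean observation over the index rounds, and let $\hat y=\min(\bar y,\max_{A_j}\hat g)$.
4. **Thin** (omitted if $j=\rho-1$). For $u=1,\dots,\rho$, let
$$B_u=\{x\in A_j:\hat g(x)\ge\hat y-u\epsilon_j\}.$$
If $j<0$ and $u=1$, set $S_u=B_u$. Otherwise choose a nonempty $S_u\subseteq B_u$, of size at most $6\lceil2^{-u}m_j\rceil$, that minimises the current posterior expectation of $(\max_{B_u}g-\max_{S_u}g)^{2p}$. Set $A_{j+1}=\bigcup_uS_u$.

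---

Each $B_u$ contains a maximiser of $\hat g$ on $A_j$, so step 4 is well defined.

**Theorem 1.** *Under Assumption 1, let $T\ge1$, $p\ge1$, and let $d$ be an integer with $d_T\le d\le N$. Then GP-ACT satisfies*

$$\|R_T\|_p\le C\sigma\sqrt{q\,TLd}+C(1+\sigma)\,d\sqrt L .\tag{3}$$

**Corollary 1.** *Let $\delta\in(0,1)$ and define*

$$L_T=2+\log\frac{N\log_2^2(2T)}{\delta},\qquad q_T=\left(1-\frac{\log d_T}{L_T}\right)^2 .$$

*A restarted version of GP-ACT satisfies, with probability at least $1-\delta$, for all $T\ge1$,*

$$R_T\le C\sigma\sqrt{q_T\,TL_Td_T}+C(1+\sigma)\,d_T\sqrt{L_T}\,\log(eT/d_T).\tag{4}$$

**Remark 3.** Corollary 1 is the direct counterpart of (1). Its confidence is $1-\delta$ and its factor $q_T$ is deterministic. It replaces $\gamma_T$ by $d_T$, and the $\log T$ in $\beta_T$ by $\log\log T$. For fixed $\sigma$ and $\max_xk(x,x)=1$, the whole of (4) is at most a constant multiple of the GP-UCB bound. Indeed, $\gamma_T\ge\frac12\log(1+\sigma^{-2})$ and $\log(eT/d_T)\le2\sqrt{T/d_T}$.

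## 5. Solutions

### 5.1. A lower bound for every policy

**Theorem 2.** *Let $1\le d\le N$ be an integer and $T\ge\sigma^2d$. The kernel $k=(\sigma^2d/T)I$ has $2\gamma_T\le d$. Under it, every policy satisfies*

$$\mathbb P\left\{R_T>c\sigma\sqrt{q\,TLd}\right\}>e^{-p}\quad\text{for all }p\ge36,$$

*and $\|R_T\|_p\ge c\sigma\sqrt{q\,TLd}$ for all $p\ge1$.*

### 5.2. The optimal rate

The first term of (3) dominates when $T\ge(1+1/\sigma)^2d/q$. The two theorems therefore give the following answer to Problem 1.

**Corollary 2.** *If $T\ge d\max\{\sigma^2,(1+1/\sigma)^2/q\}$, then, up to universal constants,*

$$\mathcal R_p(T,N,d)\asymp\sigma\sqrt{Td}\;\frac{p+\log(N/d)}{\sqrt{p+\log N}} .$$

*The same holds if the constraint $d_T\le d$ is replaced by $2\gamma_T\le d$. For $\delta\le e^{-36}$ and $p=\log(1/\delta)$, this is also the optimal worst-case $(1-\delta)$-quantile of $R_T$.*

## 6. Case studies

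### 6.1. Expected regret

Fix $\sigma$, take $p=1$, and let $T$ be in the range of Corollary 2. The table shows orders of growth.

| Class of kernels | Best of $\sqrt{T\gamma_T\log N}$ and $\sqrt{NT}$ | Optimal rate |
|---|---|---|
| $2\gamma_T\le d\le N^{0.99}$ | $\sqrt{Td\log N}$ | $\sqrt{Td\log N}$ |
| $2\gamma_T\le N/\log N$ | $\sqrt{NT}$ | $\sqrt{NT}\,\log\log N/\log N$ |
| all kernels | $\sqrt{NT}$ | $\sqrt{NT/\log N}$ |

In the first row no adaptive factor can improve the order of the known bound. In the other two rows the known bounds lose an unbounded factor. Over arbitrary priors the rate $\sqrt{NT}$ cannot be improved [6], so for large $N$ no prior allowed by Assumption 1 is least favourable.

### 6.2. Formal interpretation of a threshold template

Problem 1 of [1] asks for a valuation $\theta^*$ such that $0<\min_xr(x,\varphi_{\theta^*})<\iota$ with probability greater than $1-\delta$. Consider the template of Section 2.1 on $N$ initial states, under Assumption 1.

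Run GP-ACT with $d=N$ and $p=\log(e/\delta)$, and let $\bar y_T$ be the mean of all observations. Then

$$\|\max g-\bar y_T\|_p\le\|R_T\|_p/T+\sigma\sqrt{p/T}.$$

By (3) and $L\le Np$, this is at most $\iota/(2e)$ once

$$T\ge C\left(\frac{\sigma^2Np^2}{\iota^2L}+\frac{(1+\sigma)N\sqrt L}{\iota}\right).$$

Markov's inequality shows that $\theta^*=\bar y_T+\iota/2$ is then a solution. For fixed $\delta$ and small $\iota$, this takes $O(\sigma^2/(\iota^2\log N))$ simulations per initial state on average.

## 7. Conclusions and future work

The best adaptive factor that can be guaranteed for all kernels is $q\asymp(\ell/L)^2$. This is a worst-case statement, and particular kernels can be easier. We have not determined the rate for horizons shorter than those in Corollary 2. Our bounds count simulations only, and we make no claim about the running time of steps 1 and 4. Efficient implementations and unknown hyper-parameters remain to be studied.

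## 8. Appendix

We use four standard facts.

**(F1)** If $Z_1,\dots,Z_n$ are centred Gaussians with variances at most $s^2$, and $r\ge1$, then $\|Z_1\|_r\le s\sqrt r$ and $\|\max_i|Z_i|\|_r\le es\sqrt{r+\log n}$.

**(F2)** If $U_s$ are the partial sums of independent $\mathcal N(0,\sigma^2)$ variables, Ville's inequality gives $\mathbb P\{\exists s:U_s\ge a+vs\}\le e^{-2av/\sigma^2}$ for $a,v>0$. If $Y\ge0$ and $\mathbb P\{Y>a\}\le e^{-a/v}$ for all $a>0$, then $\|Y\|_r\le rv$ for $r\ge1$.

**(F3)** A Gaussian measure $\nu$ satisfies $\nu(\alpha E+(1-\alpha)E')\ge\nu(E)^\alpha\nu(E')^{1-\alpha}$ for convex sets $E,E'$ and $0<\alpha<1$ [20]. Degenerate measures are covered by taking preimages under an affine map.

**(F4)** The standard normal tail $\bar\Phi$ satisfies $z\le-(\log\bar\Phi)'(z)\le z+1$ for $z\ge0$. The middle quantity equals $\mathbb E[Z\mid Z>z]$.

### 8.1. Proof of Theorem 1

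If $T<3d$, then $R_T\le6d\max|g|$ and (F1) gives (3). Assume $T\ge3d$. The definitions give

$$\frac{T}{12\rho}<b_0d\le\frac{T}{3\rho},\qquad \frac L\rho\ge\ell\ge p,\qquad\frac{\epsilon_j^2b_j}{\sigma^2}=64(1+|j|)\frac L\rho .\tag{5}$$

Each of the phases $0,\dots,\rho-1$ has at least $12b_0d>T/\rho$ rounds, so the algorithm makes $T$ queries. For the analysis we let it complete all its phases.

The first lemma is the source of the gain.

**Lemma 1 (thinning).** *Let $g$ be a Gaussian vector, with any mean, on a nonempty set $B$ with $|B|\le N$. Let $m\le N$ be a positive integer with $\kappa=\log(m^2/(2N))>0$. Let $V>0$ be an integrable random variable such that, almost surely, at most $m$ points satisfy $\max_Bg-g(x)>V$. Then there is a deterministic nonempty $S\subseteq B$ with $|S|\le6m$ such that, for all $r\ge1$,*

$$\Big\|\max_Bg-\max_Sg\Big\|_r\le\frac{4\,\mathbb EV}{\kappa}\left(r+2\log\frac Nm\right).$$

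*Proof.* Draw $m$ independent uniform points of $B$. For fixed $g$, a further uniform point strictly beats all of them with probability at most $1/(m+1)$. By averaging, there is a nonempty set $I_0$ of at most $m$ points with

$$\sum_{x\in B}\mathbb P\Big\{g(x)>\max_{I_0}g\Big\}\le N/m .$$

Let $I_1$ be the set of points whose term exceeds $N/m^2$. Then $|I_1|\le m$.

Put $v=4\mathbb EV$, so that $\mathbb P\{V\ge v\}\le1/4$. Let $I_2$ be the set of $x$ with $\mathbb P\{\max_Bg-g(x)\ge v\}>1/2$. Each $x\in I_2$ has $\mathbb P\{\max_Bg-g(x)>V\}>1/4$. These probabilities sum to at most $m$, so $|I_2|\le4m$.

Let $S=I_0\cup I_1\cup I_2$. For $x\in B\setminus S$ define

$$\psi(a)=\mathbb P\{g(x)-g(x')>a\text{ for all }x'\in I_0\}.$$

By (F3), $\psi$ is log-concave. Also $\psi(0)\le N/m^2$ and $\psi(-v)\ge1/2$. For $t>0$, writing $0$ as a convex combination of $-v$ and $tv$ gives

$$\psi(tv)\le\psi(0)^{1+t}\psi(-v)^{-t}\le(N/m^2)e^{-\kappa t}.$$

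A union bound over $x$ yields $\mathbb P\{\max_Bg-\max_Sg>tv\}\le(N/m)^2e^{-\kappa t}$. Apply (F2) to the excess of the loss over $2(v/\kappa)\log(N/m)$. ∎

Fix a phase $j$ and drop the subscript from $A,b,m,\epsilon$. Write $\xi=\hat g-g=\xi_1+\xi_2$, where

$$\xi_1(x)=w(x)^\top(g-\mu)_X-(g-\mu)(x),\qquad\xi_2(x)=w(x)^\top\zeta_X .$$

**Lemma 2 (design).** *Each point occurs at most $b$ times in $X$, and $|X|\le2bd$ if $j\le0$. Given the history before the phase, $\xi_2$ is independent of $g$. For $x\in A$, the variables $\xi_1(x),\xi_2(x),\xi(x)$ are then centred Gaussian, with variances at most $\sigma^2/(\rho b)$, $\sigma^2/b$ and $\sigma^2/b$ respectively.*

*Proof.* A maximiser $X$ exists because the log-determinant grows at most logarithmically in $|X|$. Write $k(x,x')=\phi(x)^\top\phi(x')$, and set

$$M_X=\lambda I+\sum_{x\in X}\phi(x)\phi(x)^\top,\qquad\tau_X(x)=\phi(x)^\top M_X^{-1}\phi(x).$$

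Adding $x$ multiplies the determinant by $1+\tau_X(x)$. Removing a member $x$ multiplies it by $1-\tau_X(x)$. Optimality therefore gives $\tau_X\le1/b$ on $A$ and $\tau_X\ge1/(b+1)$ on $X$. A point of multiplicity $n$ has $\tau_X(x)<1/n$, so $n\le b$.

Suppose $j\le0$ and $|X|>2bd$. Take $X'\subseteq X$ of size $2bd+1$. Since $\tau_{X'}\ge\tau_X$,

$$\operatorname{tr}\big(K_{X'}(K_{X'}+\lambda I)^{-1}\big)=\sum_{x\in X'}\tau_{X'}(x)\ge\frac{2bd+1}{b+1}>d .$$

The left side is the trace in (2) for $\rho$ copies of $X'$, a multiset of size at most $3bd\rho\le T$. This contradicts $d_T\le d$.

Finally, let $\Phi_X$ have rows $\phi(x')^\top$ for $x'\in X$. Then $w(x)=\Phi_XM_X^{-1}\phi(x)$, and expansion gives

$$\|\phi(x)-\Phi_X^\top w(x)\|^2+\lambda\|w(x)\|^2=\lambda\tau_X(x)\le\sigma^2/(\rho b).$$

By Remark 1, the first term bounds the conditional variance of $\xi_1(x)$. The variance of $\xi_2(x)$ is $\rho$ times the second term. The three variance bounds follow. ∎

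**Lemma 3 (benchmark).** *The average of $\max_Pg-g(x_t)$ over the index rounds has $L^{2p}$ norm at most $3\epsilon$.*

*Proof.* Condition on $g$ and on the history before step 3. Represent the noise in step 3 by an independent sequence for each $x\in P$, with partial sums $U_{x,s}$. Let $x^\circ$ maximise $g$ on $P$, and put

$$H=\sup_{s\ge1}\frac{(-U_{x^\circ,s}-\epsilon b)_+}{s},\qquad Y_x=\sup_{s\ge0}(U_{x,s}-\epsilon s).$$

By (F2) and (5), $\|H\|_{2p}\le p\sigma^2/(\epsilon b)\le\epsilon$ and $\|Y_x\|_{2p}\le p\sigma^2/\epsilon\le\epsilon b$.

The index of $x^\circ$ is always at least $g(x^\circ)-H$. If $x$ is chosen in $s\ge1$ index rounds, it has $s$ observations when it is last chosen. Hence

$$s\big(g(x^\circ)-g(x)\big)\le U_{x,s}+\epsilon b+sH\le s(\epsilon+H)+\epsilon b+Y_x .$$

Sum over the at most $m$ chosen points, divide by $12bm$, and take norms. ∎

Let $x^*$ maximise $g$ on $A_j$, with ties broken in a fixed order. Put $g_j^*=g(x^*)$ and $\Delta_j(x)=g_j^*-g(x)$. With $r=2p+\log(N/m)$, define

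$$Q=\Big(\frac1m\sum_{x\in A}|\xi(x)|^r\Big)^{1/r}.$$

By this definition, every set of $m$ points of $A$ contains one with $|\xi|\le Q$, and

$$\#\{x\in A:|\xi(x)|>2^uQ\}\le2^{-u}m,\qquad\sum_{x\in A}(|\xi(x)|-Q)_+\le mQ.\tag{6}$$

Let $\bar\Delta$ and $\bar\zeta$ be the averages of $\Delta_j(x_t)$ and $\zeta_t$ over the index rounds, and put

$$W_j=\epsilon+Q+|\xi(x^*)|+\bar\Delta+|\bar\zeta| .$$

**Lemma 4 (one phase).** *We have $\|W_j\|_{2p}\le C\epsilon$. For $1\le u\le\rho$,*

$$\Delta_j(x)\le W_j+u\epsilon+|\xi(x)|\quad\text{for all }x\in B_u,\tag{7}$$

$$\mathbb P\{x^*\notin B_u\}^{1/(2p)}\le2e^{-2(1+|j|)u^2}.\tag{8}$$

*Proof.* Since $2p\le r\le2\ell(1+|j|)$, Lemma 2, (F1) and (5) give

$$\|Q\|_{2p}\le\|Q\|_r\le(N/m)^{1/r}\sigma\sqrt{r/b}\le C\epsilon.$$

Given $g$ and the history before the phase, $x^*$ is fixed. The variables $\xi_2(x^*)$ and $\bar\zeta$ are then independent centred Gaussians with variances at most $\sigma^2/b$, so their $L^{2p}$ norms are at most $\epsilon$. Moreover,

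$$\big\|\max_A|\xi_1|\big\|_{2p}\le e\sigma\sqrt{2L/(\rho b)}\le C\epsilon.$$

Thus $\|\xi(x^*)\|_{2p}\le C\epsilon$.

If $x^*\notin P$, then $|P|=m$, and some $x\in P$ has $g(x)\ge\hat g(x)-Q\ge\hat g(x^*)-Q$. In all cases, therefore, $g_j^*-\max_Pg\le|\xi(x^*)|+Q$. Lemma 3 now gives $\|\bar\Delta\|_{2p}\le C\epsilon$, which proves the bound on $W_j$.

Since $\bar y=g_j^*-\bar\Delta+\bar\zeta$ and $\max_A\hat g\ge g_j^*-|\xi(x^*)|$, we have

$$g_j^*-W_j\le\hat y\le g_j^*+\bar\zeta .$$

The left inequality gives (7). By the right one, $x^*\notin B_u$ implies $-\xi_1(x^*)+(\bar\zeta-\xi_2(x^*))>u\epsilon$, so one of these two terms exceeds $u\epsilon/2$. We use a union bound over $A$ for the first term only. By (5),

$$\mathbb P\{x^*\notin B_u\}\le Ne^{-8(1+|j|)u^2L}+e^{-4(1+|j|)u^2L/\rho}\le2e^{-4p(1+|j|)u^2}.\qquad∎$$

If $\rho=1$, step 4 occurs only for $j<0$ and sets $A_{j+1}=B_1$. If $\rho\ge2$, then $\rho\ell\le L/12$, and

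$$\log(8^{-\rho}d)=L-\ell-\rho\log8\ge L-3\rho\ell\ge3L/4.\tag{9}$$

In particular, the numbers rounded up in $m_j$ and in step 4 are at least one. Hence

$$m_j\le2\cdot4^{-j}d\quad(j\ge0),\qquad|S_u|\le12\cdot2^{-u}m_j\quad(j\ge0\text{ or }u\ge2).\tag{10}$$

**Lemma 5 (loss from discarding).** *Let $\Gamma_j=g_j^*-g_{j+1}^*$ for $-J\le j\le\rho-2$. Then $\sum_j\|\Gamma_j\|_p\le C\epsilon_0/\rho$.*

*Proof.* Fix $j$ and put $\Lambda_u=\max_{B_u}g-\max_{S_u}g$. If $j<0$, then $\Lambda_1=0$. In every other case $\rho\ge2$, and we apply Lemma 1 to the posterior after step 3, with

$$B=B_u,\qquad m'=\lceil2^{-u}m_j\rceil,\qquad V=W_j+u\epsilon_j+2^uQ .$$

The hypothesis on $V$ follows from (6) and (7). By (9), $m'\ge e^{3L/4}$, so $\kappa\ge L/2$. Also $\log(N/m')\le\log(N/d)+2|j|+u$.

By its definition, $S_u$ is at least as good as the set given by Lemma 1 with $r=2p$. Conditional expectation contracts the $L^{2p}$ norm, so

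$$\|\Lambda_u\|_{2p}\le C\|V\|_{2p}\frac{\ell+|j|+u}{L}\le C4^u(1+|j|)\frac{\epsilon_j}{\rho}.\tag{11}$$

If $u$ is the least index with $x^*\in B_u$, then $\Gamma_j\le\Lambda_u$. If there is no such index, (7) applied to a point of $S_1$ gives $\Gamma_j\le2W_j+\max_A|\xi|$. The latter has $L^{2p}$ norm at most $C\sqrt\rho\,\epsilon_j$ by (F1). The Cauchy–Schwarz inequality, (8) and (11) give

$$\begin{aligned}\|\Gamma_j\|_p&\le\|\Lambda_1\|_p+2\sum_{u=2}^\rho e^{-2(1+|j|)(u-1)^2}\|\Lambda_u\|_{2p}+Ce^{-2(1+|j|)\rho^2}\sqrt\rho\,\epsilon_j\\&\le C(1+|j|)\left(\mathbf 1_{\{j\ge0\}}+e^{-2|j|}\right)\frac{\epsilon_j}{\rho}.\end{aligned}$$

Since $\epsilon_j=2^{-j}\sqrt{1+|j|}\,\epsilon_0$ and $2e^{-2}<1$, the sum over $j$ is at most $C\epsilon_0/\rho$. ∎

*Proof of Theorem 1.* A query at $x$ in phase $j$ has regret at most $\Delta_j(x)+\sum_i\Gamma_i$. It remains to add up the terms $\Delta_j$. The index rounds of phase $j$ contribute at most $12b_jm_jW_j$.

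Call all other queries *preliminary*. The first phase has at most $3d$ of them, and they contribute at most $6d\max|g|$.

In phase $j+1$, each point receives at most $b_{j+1}+1\le8b_j$ preliminary queries. Their total number is at most $96b_jm_j$. This follows from Lemma 2 if $j<0$, and from $|A_{j+1}|\le12m_j$ if $j\ge0$.

For $x\in A_{j+1}$, let $u(x)$ be the least $u$ with $x\in S_u$. With $\xi$ and $Q$ from phase $j$, (7) gives

$$\Delta_{j+1}(x)\le\Delta_j(x)\le3W_j+(u(x)-1)\epsilon_j+(|\xi(x)|-Q)_+ .$$

By (6) and (10), the last two terms sum over $A_{j+1}$ to at most $13m_jW_j$. These preliminary queries therefore contribute at most $(3\cdot96+8\cdot13)b_jm_jW_j$. Altogether,

$$R_T\le6d\max|g|+C\sum_jb_jm_jW_j+T\sum_j\Gamma_j .$$

By (10), $b_jm_j\epsilon_j\le2^{1-|j|}\sqrt{1+|j|}\,b_0d\epsilon_0$. Lemmas 4 and 5 and (5) now give

$$\|R_T\|_p\le Cd\sqrt L+C\,\frac{T\epsilon_0}{\rho}\le Cd\sqrt L+C\,\frac{\sigma\sqrt{TdL}}{\rho}.$$

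Finally, $1/\rho\le24\ell/L+6d/T$ and $d\le T$, which gives (3). ∎

### 8.2. Proof of Corollary 1

For $i=0,1,\dots$, run GP-ACT afresh with horizon $2^i$, with $d=d_{2^i}$, and with $p_i=2+\log((i+1)^2/\delta)$. Each run ignores earlier data, so Theorem 1 applies to it. By Markov's inequality, the probability that some run exceeds $e$ times its bound (3) is at most $\sum_ie^{-p_i}<\delta$.

Runs begun by time $T$ have $2^i\le T$, $d_{2^i}\le\min(2^i,d_T)$ and $p_i+\log N\le L_T$. The function

$$\sqrt d\,\frac{p+\log(N/d)}{\sqrt{p+\log N}}$$

is nondecreasing in $p\ge2$ and in $d\in[1,N]$. The first terms of (3) are therefore bounded by a geometric series, which gives the first term of (4). For the second terms, use $\sum_{2^i\le T}\min(2^i,d_T)\le Cd_T\log(eT/d_T)$. ∎

### 8.3. Proof of Theorem 2

Put $s^2=\sigma^2d/T\le1$. Since $\log(1+u)\le u$, we have $2\gamma_T\le Ts^2/\sigma^2=d$. Write $g(x)=sZ_x$ with independent standard normal $Z_x$, and put

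$$\bar R=\frac{R_T}{sT}=\frac{R_T}{\sigma\sqrt{Td}}.$$

It suffices to show that $\mathbb P\{\bar R>c\ell/\sqrt L\}>e^{-p}$ for $p\ge36$. The moment bound follows by applying this with $36p$ in place of $p$, because $\ell/\sqrt L$ increases with $p$.

We choose parameters $\alpha,w,\tau,a$ below, with

$$L/4\le\log(1/\alpha)\le L,\qquad0<2a\le w\le\sqrt L/4,\qquad\tau>0.$$

Define $z$ by $\bar\Phi(z)=\alpha$. Since $L\ge36$, (F4) gives $3\le\sqrt L/2\le z\le\sqrt{2L}$. Thus $z+w+1\le2\sqrt L$, and (F4) also gives

$$\bar\Phi(z+w)\ge\alpha e^{-2w\sqrt L},\qquad\bar\Phi(z+w+1)\le\tfrac12\bar\Phi(z+w).\tag{12}$$

Represent the observations by a separate sequence for each point. Call $x$ *low* if $Z_x\le z/2$, and let $\mathcal H=\{x:Z_x>z\}$. Put $n_0=\lfloor\tau T/d\rfloor$. Let $E_x$ be the event that $x$ receives an $(n_0+1)$-th query by time $T$, and that low points other than $x$ have by then received at most $2aT/z$ queries in total.

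The event $E_x$ depends on $Z_x$ only through the first $n_0$ observations of $x$, and $n_0s^2/\sigma^2\le\tau$. The laws of these observations under $Z_x=u$ and $Z_x=u'$ therefore have total variation distance at most $|u-u'|\sqrt\tau$. Their likelihood ratio has second moment at most $e^{\tau(u-u')^2}$.

Among the low points for which $E_x$ holds, consider the last to receive its $(n_0+1)$-th query. All the others have at least $n_0+1$ queries by then. So there are at most $1+2ad/(z\tau)$ such points. Since $\mathbb P\{|Z_x|\le z/2\}\ge4/5$,

$$\sum_x\mathbb P\big(E_x\,\big|\,|Z_x|\le z/2\big)\le\frac54\left(1+\frac{4ad}{\tau\sqrt L}\right).\tag{13}$$

**Claim.** *If $\max_xZ_x\ge z+w$, $|\mathcal H|\tau<d/2$, and $E_x$ fails for every $x\in\mathcal H$, then $\bar R>a$.*

Suppose instead that $\bar R\le a$. Low points have gap at least $z/2$, so they receive at most $2aT/z$ queries. Each point of $\mathcal H$ then receives at most $n_0$ queries. More than $T/2$ queries thus fall outside $\mathcal H$, each with gap at least $w$. Hence $\bar R>w/2\ge a$, a contradiction.

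*Case 1: $\log(N/d)\le p$.* Take

$$\alpha=\frac{e^{-p/4}}N,\qquad w=\frac p{44\sqrt L},\qquad\tau=\frac p{44L},\qquad a=\frac w{40}.$$

The right side of (13) is $\frac54(1+d/10)\le3N/4$. Let $F_x$ be the event that $E_x$ fails and $Z_{x'}\le z$ for all $x'\ne x$. The numbers $f_x=\mathbb P(F_x\mid|Z_x|\le z/2)$ have average at least $1/4-N\alpha\ge1/5$.

If $u\in[z+w,z+w+1]$ and $|u'|\le z/2$, then $|u-u'|\le3\sqrt L$. The Cauchy–Schwarz inequality and the likelihood ratio bound give

$$\mathbb P(F_x\mid Z_x=u)\ge f_x^2e^{-9L\tau}.$$

The events $F_x\cap\{z+w\le Z_x\le z+w+1\}$ are disjoint, and the Claim applies on each of them. By (12),

$$\mathbb P\{\bar R>a\}\ge\frac\alpha2e^{-2w\sqrt L-9L\tau}\sum_xf_x^2\ge\frac{e^{-p/2}}{50}>e^{-p}.$$

Since $\ell\le2p$, we have $a\ge c\ell/\sqrt L$.

*Case 2: $\log(N/d)>p$.* Put $M=(N/d)^{1/7}>170$ and take

$$\alpha=\frac MN,\qquad w=\frac{\log M}{4\sqrt L},\qquad\tau=\frac1{M^4L},\qquad a=\frac w2 .$$

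Here $\log(1/\alpha)\ge\frac67\log N\ge\frac37L$, as required. The right side of (13) is at most $\frac54dM^5=\frac54N/M^2$.

Average the total variation bound over the two conditional laws of $Z_x$. Their means are at most $z+1\le2\sqrt L$ and exactly $0$, so

$$\mathbb P(E_x\mid Z_x>z)\le\mathbb P\big(E_x\,\big|\,|Z_x|\le z/2\big)+2/M^2 .$$

Multiplying by $\alpha$ and summing shows that $E_x$ holds for some $x\in\mathcal H$ with probability at most $4/M$. Markov's inequality gives $\mathbb P\{|\mathcal H|>M^2\}\le1/M$. Independence and (12) give $\mathbb P\{\max_xZ_x<z+w\}\le e^{-\sqrt M}$.

The Claim therefore applies with probability greater than $1/2>e^{-p}$. Since $\ell\le14\log M$, again $a\ge c\ell/\sqrt L$. ∎

### 8.4. Proof of Proposition 1

After the first round the two posterior means differ almost surely. The smaller one has $\eta=0$, so GP-ACB chooses the larger, which has $\eta=1$.

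By symmetry, suppose that point 1 is queried first. Consider the event

$$1\le g(1)\le2,\qquad g(2)\ge3,\qquad\zeta_1+\dots+\zeta_t>-t\quad\text{for all }t\ge1 .$$

Conditioning on $\zeta_1>0$ and using (F2), the noise condition has probability at least $\frac12(1-e^{-2/\sigma^2})$. By independence, the whole event has a probability $c_\sigma>0$ that depends only on $\sigma$.

On this event, induction gives $\mu_t(1)>0=\mu_t(2)$ for all $t\ge1$. Point 2 is never queried, so $R_T\ge T$. On the other hand, $\gamma_T\le\log(1+T/\sigma^2)$, and the parameter $\beta_T$ in [1] is $O(\log T)$. The bound in (1) is therefore $o(T)$. ∎
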